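# Identification of Partially Observed Linear Causal Models from Covariances: When Graphical Conditions Exist and When They Cannot

Claude

*Autonomous unpublished manuscript*

## Abstract

With non-Gaussian noise, two easily checked graphical conditions determine whether a generic linear causal model with latent variables is the unique sparsest explanation of its data. We determine what becomes of this result when the noise is Gaussian and its variances may change across domains. If the changes are strong enough, the same two conditions are necessary and sufficient for recovering the DAG exactly and its weights to any given accuracy, with no restriction on the number of latent variables. For generic variances, no comparable criterion exists under standard complexity assumptions. For every number of domains, including one, deciding whether a DAG is generically identified is complete for the universal theory of the reals. The problem remains coNP-hard on graphs for which the answer is the same at almost all weights. The hard graphs satisfy both conditions, and their weights are identified by rational formulas once the graph is known, so the difficulty lies entirely in the causal structure.

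## 1 Introduction

Many latent causal structures explain the same observations, and it is customary to prefer one with the fewest edges. One would then like to tell from a graph whether this rule will recover it. Adams, Hansen and Zhang [1] answered this question for linear models whose mixing matrix is known up to permutation and scaling of columns, as it is under non-Gaussian noise [2]. Their answer consists of the bottleneck condition and strong non-redundancy.

They also proposed a second route to the mixing matrix, based on covariances from domains with different noise variances. It applies to Gaussian data and has a simple likelihood. However, their guarantee for this route [1, Theorem 1] requires $p\le 2n-2$ for $p$ variables of which $n$ are observed, and requires every $n$ columns of the mixing matrix to be independent. Together with the two graphical conditions, the latter requirement allows at most one latent variable (Section 5.1). Their experiments succeed on several graphs outside this range and perform poorly on others.

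We ask which graphs are identified from covariances, and obtain two complementary answers.

- When each noise term dominates in some domain, the conditions of [1] are exactly right, for all $n$ and $p$ (Theorem 1).
- When the variances are merely generic, no efficiently checkable condition is exactly right, whatever the number of domains (Theorems 2 and 3, Corollary 1).

The second answer includes the classical setting of a single covariance matrix. Its proof must establish uniqueness against every DAG with no more edges, allowing arbitrary weights and any number of latent variables. The main tool is a structure theorem for these competitors (Lemma 4).

## 2 Problem setup

### 2.1 Model and notation

Let $G$ be a DAG with edge set $E$ and vertex set $\mathcal V=\mathcal X\cup\mathcal L$. It has $n$ observed and $\ell$ latent vertices, and $p=n+\ell$. Isolated latent vertices are always discarded. We write $\mathrm{Fam}(v)=\{v\}\cup\mathrm{Ch}(v)$ for the *family* of $v$, and count each vertex among its own ancestors.

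In domain $t=1,\dots,T$, the variables satisfy $\mathbf V=\mathbf F\mathbf V+\varepsilon$, where $F^v_w\neq0$ exactly when $v\to w$. The noise terms are independent centered Gaussians with variances $\sigma^2_{tv}>0$. Let $\mathbf M=(\mathbf I-\mathbf F)^{-1}$, and let $m_v=\mathbf M^v_{\mathcal X}$ be the observed part of its $v$-th column. The observed distributions are determined by

$$\Sigma_t=\sum_{v\in\mathcal V}\sigma_{tv}^2\,m_v^{\otimes2},\qquad t=1,\dots,T.$$

Here $y^{\otimes 2}=yy^\top$. We also write $y\circ z=yz^\top+zy^\top$, and $e_v$ for a unit vector.

Parameters are *generic* if they are algebraically independent over $\mathbb Q$, which holds almost everywhere. If every latent vertex has a child, we can *normalize* the model: choose one outgoing edge for each latent vertex, and rescale the latent variables in reverse topological order so that the chosen weights equal 1. This leaves $|E|-\ell$ free weights. The free parameters of a normalized generic model are again algebraically independent.

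### 2.2 Identification and minimality

A *competitor* is a model of the above form on the same observed variables, with the same $\Sigma_1,\dots,\Sigma_T$ and at most $|E|$ edges. It need not be generic or satisfy any graphical condition beyond acyclicity. We mark its components with primes.

A *trivial variant* of $\mathbf F$ is obtained by relabeling and rescaling latent variables. We say that $\mathbf F$ is *identified up to trivialities* if the weight matrix of every competitor is a trivial variant of it. We say that *the DAG is identified* if every competitor has DAG $G$, up to relabeling of latent vertices.

### 2.3 The two graphical conditions

A *bottleneck* from $J$ to $\mathcal X$ is a vertex set that meets every directed path from $J$ to $\mathcal X$, including paths of length zero. It is *minimal* if it has the least possible size.

**Bottleneck condition.** For each $v$, the only minimal bottleneck from $\mathrm{Ch}(v)$ to $\mathcal X$ is $\mathrm{Ch}(v)$.

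**Strong non-redundancy.** No latent $w$ and vertex $v\ne w$ satisfy $\mathrm{Ch}(w)\subseteq\mathrm{Fam}(v)$.

Both can be tested in polynomial time, the first by minimum cut computations. We use two results from [1].

**Fact 1** (Propositions 1, 3 and 5 of [1]). If $B$ is a bottleneck from $J$ to $\mathcal X$, the columns of $\mathbf M^J_{\mathcal X}$ lie in the range of $\mathbf M^B_{\mathcal X}$. For generic $\mathbf F$, the rank of $\mathbf M^J_{\mathcal X}$ is the size of a minimal bottleneck.

**Fact 2** (Theorem 2 of [1]). If either condition fails, some acyclic $\mathbf F'$ with at most $|E|$ edges, not a trivial variant of $\mathbf F$, has the same $\mathbf M_{\mathcal X}$ up to permutation and scaling of columns.

## 3 Main results

### 3.1 Strongly heterogeneous variances

Call the variances *$\delta$-separated* if for every $v$ there is a domain $t$ with $\sigma^2_{tw}\le\delta\sigma^2_{tv}$ for all $w\neq v$.

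**Theorem 1.** *For any partially observed DAG $G$ and generic $\mathbf F$, the following are equivalent.*

1. *$G$ satisfies the bottleneck condition and strong non-redundancy.*
2. *For every $\eta>0$ there is $\delta>0$ such that, under any $\delta$-separated variances, every competitor has a trivial variant with DAG $G$ and weights within $\eta$ of $\mathbf F$.*

Thus $p$ suitable domains identify the DAG exactly. If the variance vectors are drawn independently from a positive density on $(0,\infty)^p$, then almost surely the DAG is identified for all large $T$.

The tolerance $\eta$ cannot be removed. In $X_1\leftarrow L\to X_2$, a small change in the ratio of the two weights can always be absorbed by the variances.

### 3.2 Generic variances

Without separation, the two conditions are not sufficient. Consider three observed variables with

$$\mathrm{Ch}(L_1)=\{X_1,X_2\},\qquad \mathrm{Ch}(L_2)=\{X_1,X_3\},\qquad \mathrm{Ch}(L_3)=\{X_2,X_3\}.$$

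Give $L_3$ the children $L_1,X_3$ instead, preserving its contribution to $\mathrm{Cov}(X_2,X_3)$. If $L_3$ is weak enough, the other five variances absorb the remaining difference in every domain. One might hope to exclude all such exchanges with further conditions. The next results show that this cannot be done efficiently.

We distinguish two extremes.

- $\mathbf F$ is *strongly identified* if it is identified up to trivialities from a single domain whenever the weights and variances are jointly generic.
- $\mathbf F$ is *ambiguous* if there are a latent vertex $Z$ and $c>0$ with the following property. For every $T$, the DAG is not identified whenever $\sigma^2_{tZ}\le c\,\sigma^2_{tv}$ for all $t$ and all $v\ne Z$.

Shrinking the outgoing weights of the root $Z$ used below has the same effect as shrinking its variance. Ambiguity therefore also occurs with all variances in any prescribed compact interval of $(0,\infty)$.

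An instance of *multicolored clique* is a graph $\Gamma$ with vertex classes $C_1,\dots,C_k$, where $k\geq2$ and edges join different classes. The question is whether some clique meets every class. This problem is NP-complete.

**Theorem 2.** *From $\Gamma$ one can construct in polynomial time a DAG $G_\Gamma$, satisfying both graphical conditions, with the following property. If $\Gamma$ has no multicolored clique, every generic $\mathbf F$ is strongly identified. Otherwise, every generic $\mathbf F$ is ambiguous.*

On other graphs the answer depends on the weights, and the dependence can be any polynomial inequality.

**Theorem 3.** *Let $f\in\mathbb Z[x_1,\dots,x_k]$ be given as a sum of monomials. In time polynomial in its length and degree, one can construct a DAG $G_f$ satisfying both graphical conditions, and a map $\mathbf F\mapsto x(\mathbf F)$ onto $(\mathbb R\setminus\{0\})^k$ given by signed Laurent monomials in the weights, such that every generic $\mathbf F$ is*

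- *strongly identified if $f(x(\mathbf F))\le0$;*
- *ambiguous if $f(x(\mathbf F))>0$.*

Recall that $\exists\mathbb R$ is the class of problems reducible in polynomial time to the solvability of polynomial equations and inequalities over the reals. It contains NP, and $\forall\mathbb R$ is its complement class.

**Corollary 1.** *Fix $T\ge1$. Given a DAG satisfying both graphical conditions, deciding whether it is identified from $T$ domains for almost all weights and variances is $\forall\mathbb R$-complete. The same holds for identification of $\mathbf F$ up to trivialities.*

Consequently, no sufficient condition with polynomially checkable certificates, such as systems of paths or treks, covers all generically identified graphs unless $\mathrm{NP}=\mathrm{coNP}$. No family of polynomially checkable obstructions, such as cuts, covers all the remaining graphs unless $\mathrm{NP}=\exists\mathbb R$. Theorem 2 shows that the difficulty is not confined to rare choices of weights.

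## 4 Relation to existing work

For non-Gaussian noise, Dai et al. [3] go beyond [1] by characterizing distributional equivalence with arbitrary latent structure and cycles. Covariance-based methods recover latent structure under sufficient graphical assumptions, typically involving pure children [4, 5, 6]. Recent work also studies sparsest Gaussian representations under hidden confounding [7] and multi-domain discovery with confounders [8]. Corollary 1 limits how far checkable assumptions can be weakened toward a characterization of unique sparsest DAGs.

Identification of weights in a known graph is a different question [9, 10]. For mixed graphs, Dörfler et al. [11] prove $\forall\mathbb R$-hardness when a numerical covariance matrix is part of the input. Hardness results for learning Bayesian networks [12] take a distribution or an oracle as input. Here the input is only the graph, its parameters are generic, and the known-graph problem is easy on all our instances.

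Several ingredients have antecedents. Separation of variances is an approximate form of separability in nonnegative matrix factorization [13]. Lemma 2 is the generic case of [1, Theorem 3]. We include a proof because we need complex competitors, using a cancellation count in the spirit of Hoffman and McCormick [14]. Encoding arithmetic by point configurations goes back to von Staudt and underlies Mnëv's universality theorem [15].

## 5 Proofs and more details

### 5.1 Proofs of Theorem 1 and its associated lemmas

In Lemmas 1 and 2, $G$ satisfies both graphical conditions and $\mathbf F$ is generic.

**Lemma 1.** *For each $v$, the columns $m_c$ with $c\in\mathrm{Ch}(v)$ are linearly independent, and no $m_w$ with $w\notin\mathrm{Fam}(v)$ lies in the range of $\mathbf M^{\mathrm{Fam}(v)}_{\mathcal X}$. All columns are nonzero and pairwise non-proportional.*

*Proof.* Independence follows from Fact 1 and the bottleneck condition.

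Suppose that $m_w$ lies in the stated range, and let $B$ be a minimal bottleneck from $\mathrm{Fam}(v)\cup\{w\}$ to $\mathcal X$. If $v$ is latent, then $|B|=|\mathrm{Ch}(v)|$, so $B=\mathrm{Ch}(v)$. If $v$ is observed, then $v\in B$, and $B-\{v\}$ is a bottleneck from $\mathrm{Ch}(v)$ of size at most $|\mathrm{Ch}(v)|$. Hence $B=\mathrm{Fam}(v)$.

In both cases every path from $w$ to $\mathcal X$ meets $\mathrm{Fam}(v)$. Among the vertices outside $\mathrm{Fam}(v)$ with this property, take the last in a topological order. It is latent and all its children lie in $\mathrm{Fam}(v)$, contradicting strong non-redundancy.

By what we have shown, a vertex with zero column would be a child of every other vertex, contradicting independence. Two vertices with proportional nonzero columns would be children of each other. $\square$

The lemma lets us solve

$$m_v=\mathbf I^v_{\mathcal X}+\sum_{c\in\mathrm{Ch}(v)}F^v_c\,m_c \tag{1}$$

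in reverse topological order, given only the directions $[m_v]$. The scale of $m_v$ is fixed by its $v$-th entry if $v$ is observed, and by normalization otherwise. So *on the DAG $G$, the normalized weights are rational functions of the column directions, continuous near the true directions.*

**Remark.** If every $n$ columns are independent, each latent vertex has at least $n$ children. Its family then spans $\mathbb R^n$, and Lemma 1 gives $p=n+1$. This is the restriction mentioned in the introduction.

**Lemma 2.** *Let $\mathbf F'$ be an acyclic, possibly complex, weight matrix with observed set $\mathcal X$ and at most $|E|$ edges. Suppose that $m'_{\iota(v)}=\lambda_vm_v$ for a bijection $\iota:\mathcal V\to\mathcal V'$ and nonzero scalars $\lambda_v$. Then $\iota$ is an isomorphism of DAGs fixing $\mathcal X$, and it carries $\mathbf F$ to $\mathbf F'$ up to rescaling of latent variables.*

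*Proof.* Let $q_v=(\mathbf I-\mathbf F)^v$. This vector has support $\mathrm{Fam}(v)$, and $\mathbf M_{\mathcal X}q_v=\mathbf I^v_{\mathcal X}$. For $u\in\mathcal V'$, define $r_u$ by $(r_u)_v=\lambda_v(\mathbf I-\mathbf F')^u_{\iota(v)}$. The $r_u$ form a basis whose supports have total size at most $p+|E|$. Moreover, $\mathbf M_{\mathcal X}r_u$ equals $e_u$ for observed $u$ and zero otherwise.

Expand each $r_u$ in the basis $(q_v)$. For latent $u$, only latent indices occur. For observed $u$, exactly one observed index occurs, namely $u$. The coefficient matrix is invertible, so there is a bijection $\tau:\mathcal V'\to\mathcal V$ fixing $\mathcal X$ such that $q_{\tau(u)}$ occurs in $r_u$.

Fix $u$, put $v=\tau(u)$, and write $r_u=\sum_{w\in J}c_wq_w$ with all $c_w\ne0$. We claim that $|J|\ge2$ implies $|\mathrm{Support}(r_u)|>|\mathrm{Fam}(v)|$.

Let $U=\bigcup_{w\in J}\mathrm{Fam}(w)$. A zero of $r_u$ within $U$ expresses one weight in the corresponding row of $\mathbf F$ rationally in the other weights of that row and the $|J|-1$ ratios of the $c_w$. By algebraic independence, there are at most $|J|-1$ such zeros. Hence

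$$|\mathrm{Support}(r_u)|\ge|U|-|J|+1.$$

Let $\rho=\mathrm{Rank}(\mathbf M^U_{\mathcal X})$. Each latent index in $J$ gives an independent relation among these columns, so $\rho\le|U|-|J\cap\mathcal L|$. Since $J-\{v\}$ contains a latent vertex, strong non-redundancy gives $U\ne\mathrm{Fam}(v)$. Lemma 1 then gives $\rho>\mathrm{Rank}(\mathbf M^{\mathrm{Fam}(v)}_{\mathcal X})$. There are two cases.

- If $v$ is latent, the support has size at least $\rho+1$, and the last rank is $|\mathrm{Fam}(v)|-1$.
- If $v$ is observed, the support has size at least $\rho$, and the last rank is $|\mathrm{Fam}(v)|$.

This proves the claim.

The family sizes sum to $p+|E|$, so every $r_u$ must be a multiple of $q_{\tau(u)}$. The diagonal of $\mathbf I-\mathbf F'$ is nonzero, so $\iota^{-1}(u)\in\mathrm{Fam}(\tau(u))$ for every $u$. In a DAG, a permutation sending each vertex into its own family is the identity. Thus $\tau=\iota^{-1}$. After identifying vertices through $\iota$, we obtain $F'^{\,v}_w=\lambda_vF^v_w/\lambda_w$, with $\lambda_v=1$ for observed $v$. $\square$

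We can now prove Theorem 1.

**Sufficiency.** Suppose that statement 1 holds and statement 2 fails for some $\eta$. Take a sequence of offending competitors with $\delta\to0$. *Prune* each by deleting its latent vertices without observed descendants, which does not change its covariances. After passing to a subsequence, the pruned competitors share a DAG $G'$.

Fix $v$, let $t$ be a domain in which $v$ dominates, and let $\Pi$ be the orthogonal projection onto $m_v^\perp$. Then $\mathrm{tr}(\Pi\Sigma_t)/\mathrm{tr}(\Sigma_t)\to0$. This ratio is a weighted average of $\|\Pi m'_u\|^2/\|m'_u\|^2$ over the competitor's nonzero columns. Along a further subsequence, there is therefore a fixed map $\iota$ with $[m'_{\iota(v)}]\to[m_v]$ for every $v$. By Lemma 1 it is injective, so $\ell'\ge\ell$.

Consider the rational map sending normalized complex weights on $G'$ to $([m'_{\iota(v)}])_{v\in\mathcal V}$. The Zariski closure $\mathcal Z$ of its image is irreducible, is defined over $\mathbb Q$, and has dimension at most $|E'|-\ell'$. It contains $([m_v])_v$, which has transcendence degree $|E|-\ell$ by the observation following (1). Thus

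$$|E|-\ell\le\dim\mathcal Z\le|E'|-\ell'\le|E|-\ell.$$

It follows that $\ell'=\ell$ and $|E'|=|E|$. In particular, nothing was pruned.

Moreover, $([m_v])_v$ is a generic point of $\mathcal Z$. By Chevalley's theorem, the image contains a dense open subset of $\mathcal Z$ defined over $\mathbb Q$, so it contains this point. Lemma 2 now shows that $\iota$ is an isomorphism from $G$ to $G'$ fixing $\mathcal X$. By continuity, the normalized weights of the competitors converge to those of $\mathbf F$. This contradicts their choice.

**Necessity.** If a graphical condition fails, the matrix $\mathbf F'$ of Fact 2 gives a competitor for every choice of variances. Statement 2 would make $\mathbf F$ a limit of trivial variants of $\mathbf F'$ with DAG $G$. These variants form a closed set among matrices with DAG $G$: there are finitely many relabelings and sign changes, and positive rescalings move the logarithms of the absolute weights along a linear subspace. So $\mathbf F$ would be a trivial variant of $\mathbf F'$, a contradiction. $\square$

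### 5.2 Characterizing the competitors of a pinned graph

A *frame* is a partially observed DAG in which

- every observed vertex is a sink;
- every latent vertex has exactly two children;
- any two families share at most one vertex.

We write $[u,w]$ for a latent vertex with children $u,w$. The last requirement holds if no pair of children is repeated and no such pair consists of a vertex and one of its own children.

Let the frame have vertex set $P$, observed set $O$, and $\ell_0$ latent vertices. Choose $A\subseteq O$ of size $d\ge3$ such that no latent vertex has both children in $A$. Put $\beta=2\ell_0+d$. The associated *pinned graph* is formed by adding

- a latent root $Z$, the *probe*, with $\mathrm{Ch}(Z)=A$;
- for each $v\in P$, a set of $2\beta+|O|+1$ observed roots whose only child is $v$, called the *instruments* of $v$.

If $I$ is the set of all instruments, the pinned graph has $|I|+\beta$ edges.

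**Lemma 3.** *Frames and pinned graphs satisfy both graphical conditions.*

*Proof.* Strong non-redundancy follows directly from the definitions.

For the bottleneck condition, give the frame generic weights and regard its columns as projective points. We claim that these points are distinct, and that the only collinear triples are families. This holds for the observed vertices. Add the latent vertices in reverse topological order. The point of $[u,w]$ is generic on the line through $u$ and $w$. It therefore differs from all earlier points and lies on no other line through two of them. By induction, a third earlier point on its line would form a family with $u$ and $w$, which the definition of a frame forbids. This proves the claim.

Suppose that $B\ne\{u,w\}$ is a minimal bottleneck from the children of $[u,w]$. It consists of descendants of $u$ or $w$, and by Fact 1 it contains a third point on their line. The only such point is $[u,w]$, which is not a descendant, a contradiction. Likewise, an alternative minimal bottleneck from the child of an instrument would give two equal points. Finally, every bottleneck from the observed set $A$ contains $A$. $\square$

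**Remark.** The number of domains in Theorem 1 must grow linearly with $p$ in the worst case. Observe $V_1,V_2,V_3$, and put $V_i=[V_{i-1},V_{i-3}]$ for $4\le i\le p$. This is a frame with $2(p-3)$ edges. However, any $T$ positive definite $3\times3$ matrices can be fitted with at most $9T+6$ edges. To do so, subtract from each a small positive combination of the six matrices $e_i^{\otimes2}$ and $(e_i+e_j)^{\otimes2}$, $i<j$, and represent each remainder by three latent roots. Those six matrices span all symmetric matrices, so the coefficients can then be perturbed to make every variance positive.

From now on, we regard $m:=m_Z$ and the $m_v$, $v\in P$, as vectors in $\mathbb R^O$. For $u\in O$, we denote the $u$-th entry of $m$ by $\mu_u$. Let $\Bbbk$ be the field generated over $\mathbb Q$ by the weights of the frame. For generic $\mathbf F$, the entries $\mu_u$ with $u\in A$ are algebraically independent over $\Bbbk$. Define

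$$K=\mathrm{span}\{m_v^{\otimes2}:v\in P\},$$

and write $\equiv$ for congruence modulo $K$. Expanding the squares in reverse topological order gives

$$K=\{\text{diagonal matrices}\}+\mathrm{span}\{m_u\circ m_w:[u,w]\in P\}. \tag{2}$$

The annihilator $K^\perp$ consists of the quadratic forms that vanish at every $m_v$, $v\in P$.

Call the pinned graph *regular* if the following hold for generic weights.

**(R1)** The matrices $m_v^{\otimes2}$, $v\in P$, are linearly independent. Equivalently, the products in (2) are independent modulo diagonal matrices.

**(R2)** There are distinct $a,b\in A$ such that $y_ay_b$, and $y_ay_c$ and $y_by_c$ for every other $c\in A$, are restrictions to $\mathbb R^A$ of forms in $K^\perp$ with coefficients in $\Bbbk$.

Since $y_a^2=(y_ay_b)(y_ay_c)/(y_by_c)$, condition (R2) recovers $y^{\otimes2}$ rationally from its class whenever $y\in\mathbb R^A$ has no zero entry. In particular,

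$$y\in\mathbb R^A,\quad y^{\otimes2}\equiv m^{\otimes2}\quad\Longrightarrow\quad y=\pm m. \tag{3}$$

For $Y\subseteq P$, let $\langle Y\rangle=\mathrm{span}\{m_v:v\in Y\}$.

**Lemma 4.** *Consider a regular pinned graph in one domain, with generic weights and variances. For every competitor, there are a set $Y\subseteq P$ with $|Y|\le d$ and real vectors $y^1,\dots,y^j\in\langle Y\rangle$ such that*

$$m^{\otimes2}\equiv\sum_{i=1}^j(y^i)^{\otimes2}, \tag{4}$$

*and the following hold.*

1. *If $|Y|=d$, there is a partition $Y=Y_1\cup\dots\cup Y_j$ with $|Y_i|\ge2$ and $y^i\in\langle Y_i\rangle$.*
2. *If $|Y|=d$, $j=1$ and $y^1=\pm m$, the competitor's weight matrix is a trivial variant of $\mathbf F$.*

*Proof.* We proceed in five steps.

**Step 1: The competitor is generic.** The covariance of $\mathbf X_O$ with an instrument of $v$ is a nonzero multiple of $m_v$. Through (1), these covariances give the normalized weights of the frame, and then the weights of the instruments. The instrument variances are observed. Subtracting their contribution from $\mathrm{Cov}(\mathbf X_O)$ leaves

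$$\sigma^2_Zm^{\otimes2}+\sum_{v\in P}\sigma_v^2m_v^{\otimes2}.$$

Condition (R2) recovers the first term, and (R1) recovers the remaining variances. Thus all normalized parameters are rational functions of $\Sigma$, which consequently has transcendence degree $|E|-\ell+p=|E|+n$.

Prune and normalize the competitor. It has $|E'|+n$ free parameters, and $\Sigma$ is a polynomial in them. Hence $|E'|=|E|$, nothing was pruned, and these parameters are algebraically independent. We use two consequences. First, $M'^{\,u}_w\neq0$ exactly when $u$ is an ancestor of $w$. Second, the competitor's variances are linearly independent over the field generated by its weights.

**Step 2: The competitor contains every column of the frame.** Distinct instruments are uncorrelated, so by Step 1 they have no common ancestor in $G'$. In particular, they are nonadjacent.

Each instrument is correlated with some vertex of $O$, and each latent vertex has an observed descendant. Thus every vertex is joined to $O$ by an undirected path. This gives $|E'|\ge|I|+\ell'$, so $\ell'\le\beta$. Also, every instrument has degree at least one, so at most $\beta$ instruments have larger degree.

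Fix $v\in P$. At least $\beta+|O|+1$ of its instruments have degree one, and there are at most $\beta+|O|$ non-instrument vertices. Two of these instruments therefore share a neighbor $v'$. Since they have no common ancestor, both are roots pointing to $v'$. If $i$ is either of them, then

$$m'_{v'}\ \propto\ \mathrm{Cov}(\mathbf X,X_i)-\mathrm{Var}(X_i)e_i\ \propto\ m_v,$$

with nonzero factors. The vertices $v'$ are distinct, leaving $\ell'-\ell_0$ other non-instrument vertices.

**Step 3: Instruments supply no new directions.** Let $\bar m_u$ be the restriction of $m'_u$ to $O$. For an instrument $i$ of $v$,

$$\mathrm{Cov}(\mathbf X_O,X_i)=\sum_u\sigma'^2_u\,M'^{\,u}_i\,\bar m_u$$

is proportional to $\bar m_{v'}$. Take the exterior product with $\bar m_{v'}$ and use the independence of the variances. It follows that

$$\bar m_u\in\mathbb R\,m_v\quad\text{for every ancestor $u$ of an instrument of $v$.} \tag{5}$$

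The nonzero $\bar m_u$ therefore have the directions $m_v$, $v\in P$, and $j\le\ell'-\ell_0$ further directions $y^1,\dots,y^j$. Comparing $\mathrm{Cov}(\mathbf X_O)$ in the two models and rescaling the $y^i$ gives (4).

**Step 4: Counting edges.** Let $U$ be the set of ancestors of $O$ in $G'$. These are the vertices with $\bar m_u\ne0$. For $u\in U-O$, let $d_u\ge1$ be its number of children in $U$. The equations

$$\bar m_u=\sum_{c\in\mathrm{Ch}'(u)\cap U}F'^{\,u}_c\,\bar m_c,\qquad u\in U-O,$$

are independent by acyclicity. Since the columns span $\mathbb R^O$, these equations form a basis of all relations among $(\bar m_u)_{u\in U}$.

Merge proportional columns. The resulting equations span the relations among the $|O|+\ell_0+j$ distinct directions. Choose $\ell_0+j$ of them that form a basis, indexed by $S\subseteq U-O$. The relation indexed by $u\in S$ involves at least three directions and at most $d_u+1$. Thus $d_u\geq2$.

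By the connectivity shown in Step 2, at least $|\mathcal V'-U|$ edges have an endpoint outside $U$. Each vertex of $U-O-S$ has an outgoing edge within $U$. Therefore

$$|I|+2\ell_0+d=|E'|\ \ge\ \sum_{u\in S}d_u+|I|+\ell'-(\ell_0+j). \tag{6}$$

Since the frame columns span $\mathbb R^O$, some $j$ relations in $S$ have an invertible matrix of coefficients on $y^1,\dots,y^j$. Call their index set $S_0$. The other $\ell_0$ relations have $d_u\ge2$, so (6) gives

$$\sum_{u\in S_0}d_u\ \le\ d-(\ell'-\ell_0-j)\ \le\ d.$$

Let $Y$ consist of the frame vertices occurring in the relations of $S_0$. Then every $y^i$ lies in $\langle Y\rangle$. Each of these relations involves some $y^i$, hence at most $d_u$ frame vertices. So $|Y|\le d$.

If $|Y|=d$, all these bounds are equalities. Then $\ell'=\ell_0+j$, each relation of $S_0$ involves exactly one $y^i$, and their sets of frame vertices are disjoint. This proves assertion 1.

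**Step 5: The case $y^1=\pm m$.** Under the hypotheses of assertion 2, there is exactly one non-instrument vertex besides the $v'$. Its restricted column is proportional to $m$, so by (5) it is not an ancestor of an instrument. Neither is any $v'$, because $m'_{v'}$ vanishes on $I$. Hence every instrument $i$ is a root, and its column is $\mathrm{Cov}(\mathbf X,X_i)/\mathrm{Var}(X_i)$, as in the true model.

The two mixing matrices thus agree up to permutation and scaling of columns. Lemmas 2 and 3 finish the proof. $\square$

Producing competitors is simpler.

**Lemma 5.** *If $y^{\otimes2}\equiv m^{\otimes2}$ for a real vector $y$ whose support has size $d$ and differs from $A$, then $\mathbf F$ is ambiguous.*

*Proof.* Write $m^{\otimes2}-y^{\otimes2}=\sum_{v\in P}\kappa_vm_v^{\otimes2}$. Give $Z$ the outgoing weights $y$, and replace $\sigma^2_{tv}$ by $\sigma^2_{tv}+\kappa_v\sigma^2_{tZ}$ for $v\in P$. This preserves every $\Sigma_t$ and the number of edges. The variances remain positive if $\sigma^2_{tZ}\le c\,\sigma^2_{tv}$, where $c=(1+\max_v|\kappa_v|)^{-1}$. The only latent root now has different observed children, so the new DAG is not a relabeling of the old one. $\square$

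### 5.3 Proof of Theorem 2

**Construction.** Let $O$ consist of the vertices of $\Gamma$ and new vertices $a,b,r_1,\dots,r_k$ and $w_{ih}$ for $1\le i<h\le k$. The frame has the following latent vertices:

- for each $c\in C_i$, the vertices $u_c=[c,r_i]$, $[u_c,a]$ and $[u_c,b]$;
- for each edge $cc'$ of $\Gamma$, the vertex $[c,c']$;
- for each $i<h$, the vertices $g_{ih}=[r_i,w_{ih}]$, $[g_{ih},r_h]$ and $[w_{ih},r_h]$.

This is a frame. Let $G_\Gamma$ be its pinned graph with $A=\{a,b,r_1,\dots,r_k\}$, so that $d=k+2$.

**Regularity.** Consider the products in (2), in the order listed. Those of the first six types have nonzero entries at

$$(c,r_i),\quad(c,a),\quad(c,b),\quad(c,c'),\quad(r_i,w_{ih}),\quad(r_i,r_h),$$

respectively, and no other product has a nonzero entry there. The products of the last type have disjoint off-diagonal supports. This proves (R1).

Put $D_i=C_i\cup\{r_i\}$. Let $\phi_i$ be the linear form in the coordinates $D_i$ with $\phi_i(e_{r_i})=1$ and $\phi_i(m_{u_c})=0$ for all $c\in C_i$. Its coefficients on $D_i$ are nonzero and lie in $\Bbbk$. Write $\phi=(\phi_1,\dots,\phi_k)$.

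At any column $y$ of the frame, at most one of $y_a$, $y_b$ and $\phi(y)$ is nonzero. Hence $K^\perp$ contains

$$y_ay_b,\qquad y_a\phi_i(y),\qquad y_b\phi_i(y), \tag{7}$$

which proves (R2).

Call $c\in D_i$ and $c'\in D_h$, with $i\neq h$, *compatible* if they are adjacent in $\Gamma$ or are $r_i$ and $r_h$. Inspection of supports shows that the following forms lie in $K^\perp$ and vanish at $m$:

$$y_ay_{w_{ih}},\qquad\quad y_cy_{c'}\quad\text{for incompatible }c\in D_i,\ c'\in D_h,\ i\neq h. \tag{8}$$

**A clique gives ambiguity.** Given a multicolored clique $c_1,\dots,c_k$, set

$$y=\mu_ae_a+\mu_be_b+\sum_{i=1}^k\frac{\mu_{r_i}}{\phi_i(e_{c_i})}e_{c_i}.$$

The vector $m-y$ is a combination of the $m_{u_{c_i}}$, so its products with $e_a$ and $e_b$ lie in $K$. So do all $e_{c_i}\circ e_{c_h}$. The vertices $[g_{ih},r_h]$ and $[w_{ih},r_h]$ together put $e_{r_i}\circ e_{r_h}$ in $K$. Thus $y^{\otimes2}\equiv m^{\otimes2}$, and Lemma 5 applies.

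**Without a clique, the model is identified.** Apply Lemma 4 to any competitor. Evaluating the forms (7) on (4) gives

$$\sum_i y^i_a\,y^i_b=\mu_a\mu_b,\qquad\sum_i y^i_a\,\phi(y^i)=\mu_a\phi(m). \tag{9}$$

By the first equation, $Y$ contains a vertex whose column has nonzero $a$-entry, and another whose column has nonzero $b$-entry. Both columns are annihilated by $\phi$.

The vector $\phi(m)=(\mu_{r_1},\dots,\mu_{r_k})$ lies in no proper subspace defined over $\Bbbk$. By the second equation, $\phi(\langle Y\rangle)=\mathbb R^k$, so $Y$ has $k$ further vertices with linearly independent images under $\phi$. Hence $|Y|=d$, and the partition in Lemma 4 applies.

The two vertices supplying the $a$- and $b$-entries must lie in the same block, say $Y_1$, since otherwise the first sum in (9) is zero. Only $y^1$ then contributes to the second sum. This forces $\phi(\langle Y_1\rangle)=\mathbb R^k$, so $Y_1=Y$ and $j=1$.

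Write $y=y^1$. By (9), we have $y_a\neq0$ and the support of $y$ meets every $D_i$. By (8), it avoids all $w_{ih}$, and its members in different sets $D_i$ are compatible. If it contained a vertex of $\Gamma$, its members in all the other sets $D_i$ would also lie in $\Gamma$. Choosing one from each set would then give a multicolored clique. Therefore $y\in\mathbb R^A$, and $y=\pm m$ by (3). Assertion 2 of Lemma 4 completes the proof. $\square$

### 5.4 Proof of Theorem 3

**A linear system for $f$.** Starting from an unknown $z_1$, introduce new unknowns one at a time, each by an equation of one of the forms

$$z+z_{\rm new}=0,\qquad z+z'+z_{\rm new}=0,\qquad x_iz+z_{\rm new}=0.$$

Here $z,z'$ are distinct earlier unknowns. We call the first two forms *additive* and the third *multiplicative*.

These equations implement negation, copying, addition and multiplication by $x_i$. Integer coefficients are obtained by repeated doubling and addition. We thus get a system of polynomial size in $z_1,\dots,z_N$, with $N\ge3$, whose equations are linearly independent and whose solutions are parametrized by $z_1$. After renumbering, its solutions satisfy

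$$z_2=-f(x)z_1. \tag{10}$$

By making a fresh copy before each multiplication, we ensure that each unknown occurs in at most one multiplicative equation.

**Construction.** Let $O$ consist of $a,b,h,h_1,\dots,h_k$, a vertex $r_\alpha$ for each equation $\alpha$, and $c_1,\dots,c_N$. Form an auxiliary undirected graph with edges $ah$, $ah_i$ and $h_ih$, together with $ar_\alpha$ for additive $\alpha$ and $hr_\alpha$ for multiplicative $\alpha$.

Assign a *route* in this graph to each occurrence of an unknown in an equation $\alpha$. If $\alpha$ is additive, the route is $(a,r_\alpha)$. If $\alpha$ is $x_iz+z_{\rm new}=0$, the route is $(a,h_i,h,r_\alpha)$ for $z$ and $(a,h,r_\alpha)$ for $z_{\rm new}$.

The frame has the following latent vertices.

1. For each auxiliary edge $uw$, the vertex $[u,w]$.
2. For $2\le s\le N$, the vertex $\gamma_s=[\gamma_{s-1},c_s]$, where $\gamma_1=c_1$.
3. For each $\alpha$ and each $z_s$ occurring in it, a vertex $[[u,w],c_s]$ for every edge $uw$ of the route. For each $z_s$ not occurring in it, the vertex $[r_\alpha,c_s]$.
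4. For each $\alpha$, the vertex $[r_\alpha,\gamma_N]$.
5. The vertices $[b,c_3]$ and $[b,\gamma_3]$.

No pair of children is repeated, and none consists of a vertex and its child. So this is a frame. Let $G_f$ be its pinned graph with $A=\{a,b,c_1\}$.

The auxiliary edges other than the $h_ih$ form a tree. We can therefore rescale the coordinates of $\mathbb R^O$, by factors in $\Bbbk$, so that

$$m_{[u,w]}\propto e_u-e_w\quad\text{on tree edges},\qquad m_{\gamma_s}\propto e_{c_1}+\dots+e_{c_s}.$$

We work in these coordinates, which does not affect supports, congruences or the genericity of $m$ over $\Bbbk$. Define $x_i=x_i(\mathbf F)$ by

$$m_{[h_i,h]}\propto x_ie_{h_i}-e_h.$$

Each $x_i$ is a signed Laurent monomial. It is proportional to the weight of $[h_i,h]\to h_i$, which enters no other coordinate of $x$. Thus $x(\mathbf F)$ ranges over $(\mathbb R\setminus\{0\})^k$. We abbreviate $f=f(x(\mathbf F))$.

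**Regularity.** By (2), a symmetric matrix $Q$ defines a form in $K^\perp$ exactly when its diagonal is zero and $m_u^\top Qm_w=0$ for every $[u,w]$. Put $z_s=Q_{a,c_s}$. The five groups of latent vertices impose the following equations.

1. $Q_{u,w}=0$ for each auxiliary edge $uw$.
2. $\sum_{s'<s}Q_{c_{s'},c_s}=0$ for $2\le s\le N$.
3. For fixed $s$, the routes of $z_s$ form a tree rooted at $a$, because at most one passes through $h$. Each edge determines one new entry $Q_{w,c_s}$ from the preceding entry. It copies that entry, except that $h_ih$ multiplies it by $x_i$. Thus $Q_{r_\alpha,c_s}$ equals the term containing $z_s$ in equation $\alpha$. If there is no such term, the entry is set to zero.
4. $\sum_sQ_{r_\alpha,c_s}=0$, which is now equation $\alpha$.
5. $Q_{b,c_3}=0$ and $Q_{b,c_1}+Q_{b,c_2}=0$.

These equations are independent, which proves (R1).

Abbreviate $y_{c_s}$ to $y_s$ and $\mu_{c_1}$ to $\mu_1$. The list shows that $K^\perp$ contains

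$$y_by_v\quad(v\notin\{b,c_1,c_2,c_3\}),\qquad y_b(y_1-y_2),\qquad y_3(y_1-y_2). \tag{11}$$

Taking the solution with $z_1=1/2$, and setting the entries outside groups 3 and 4 to zero, gives another form in $K^\perp$. Its restriction to $\mathbb R^{\{a,b,c_1,c_2\}}$ is

$$y_a(y_1-fy_2). \tag{12}$$

This proves (R2). Furthermore, every form in $K^\perp$ obeys (10) and the equations of group 5. Hence

$$e_a\circ(fe_{c_1}+e_{c_2})\in K,\qquad e_b\circ(e_{c_1}+e_{c_2})\in K. \tag{13}$$

**The case $f>0$.** For $y$ supported on $\{a,b,c_2\}$, consider the equations

$$y_ay_b=\mu_a\mu_b,\qquad -y_by_2=\mu_b\mu_1,\qquad -fy_ay_2=\mu_a\mu_1. \tag{14}$$

Three nonzero real numbers are the pairwise products of three reals exactly when their product is positive. Thus (14) has a real solution exactly when $f>0$. By (13), such a solution satisfies $y^{\otimes2}\equiv m^{\otimes2}$. Lemma 5 shows that $\mathbf F$ is ambiguous.

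**The case $f\le0$.** Apply Lemma 4 to any competitor. If $|Y|\le2$, the right side of (4) is congruent to a multiple of a single product $m_u\circ m_w$ with $u,w\in P$. By (R2), the vector $(\mu_a\mu_b,\mu_a\mu_1,\mu_b\mu_1)$ would then lie on a line defined over $\Bbbk$, contradicting genericity. So $|Y|=3$. Each block has at least two members, and hence $j=1$.

Write $y$ for the single vector in (4). The forms (11) give

$$y_ay_b=\mu_a\mu_b\neq0,\qquad y_b(y_1-y_2)=\mu_b\mu_1\ne0,$$

and then force $y\in\mathbb R^{\{a,b,c_1,c_2\}}$. The form (12) gives $y_a(y_1-fy_2)=\mu_a\mu_1$.

These three equations show that $y$ has transcendence degree at least three over $\Bbbk$. It belongs to $\langle Y\rangle\cap\mathbb R^{\{a,b,c_1,c_2\}}$, a subspace defined over $\Bbbk$. This subspace therefore has dimension three, so $\langle Y\rangle\subseteq\mathbb R^{\{a,b,c_1,c_2\}}$.

The only frame vertices with columns in this space are $a,b,c_1,c_2,\gamma_2$. Since $y_a$, $y_b$ and $y_1-y_2$ are nonzero, $Y$ is $\{a,b,c_1\}$ or $\{a,b,c_2\}$. The second possibility gives a real solution of (14), contradicting $f\le0$. Thus $y\in\mathbb R^A$, and (3) gives $y=\pm m$. Assertion 2 of Lemma 4 completes the proof. $\square$

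### 5.5 Proof of Corollary 1

**Hardness.** Deciding whether an integer polynomial takes a positive value on $\mathbb R^k$ is $\exists\mathbb R$-complete, even for degree at most nine [16, Proposition 2.6].

If $f\le0$ everywhere, Theorem 3 identifies $\mathbf F$ on $G_f$ for almost all parameters, using only the first domain. Otherwise, $f(x(\mathbf F))>0$ on a nonempty open set of weights. For almost all of these weights, the DAG is unidentified on a set of variances of positive measure. This proves hardness of both problems.

**Membership.** A competitor has at most $2|E|$ latent vertices, so it has a real description of polynomial size. Its acyclicity, edge count, positive variances and covariances can be checked with polynomially many arithmetic operations and comparisons.

The same is true of whether it is a relabeling, or a trivial variant, of the true model. By strong non-redundancy, distinct latent vertices of $G$ have distinct child sets. The only possible relabeling is therefore found in reverse topological order, and the rescalings are compared by normalization.

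It follows that the unidentified parameters are defined by an existential formula of polynomial size. This semialgebraic set has positive measure exactly when it has full dimension. Deciding whether an existentially defined set has dimension at least a given number is in $\exists\mathbb R$ ([17]; see [11, Lemma 9]). Both identification problems are therefore in $\forall\mathbb R$. $\square$

## 6 Conclusion and discussion

The two conditions of [1] characterize the models that sufficiently strong changes in variance can recover. Requiring recovery under almost all variances turns this polynomial-time question into a $\forall\mathbb R$-complete one, and further domains do not remove the difficulty. Positivity accounts for the difference. The competitors of Lemma 5 match every covariance algebraically, but some of their variances become negative when the heterogeneity is strong enough.

The threshold $\delta$ in Theorem 1 depends on the weights, and the proof gives no explicit bound on it. The hard graphs are also specially constructed, so complete criteria may exist for restricted classes. Quantitative separation bounds and finite-sample guarantees remain open.

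## References

[1] J. Adams, N. R. Hansen, and K. Zhang. Identification of partially observed linear causal models: Graphical conditions for the non-Gaussian and heterogeneous cases. *NeurIPS*, 2021, with supplementary material.

[2] J. Eriksson and V. Koivunen. Identifiability, separability, and uniqueness of linear ICA models. *IEEE Signal Processing Letters*, 11(7):601–604, 2004.

[3] H. Dai, I. Albrecht, P. Spirtes, and K. Zhang. Distributional equivalence in linear non-Gaussian latent-variable cyclic causal models: Characterization and learning. *ICLR*, 2026.

[4] R. Silva, R. Scheines, C. Glymour, and P. Spirtes. Learning the structure of linear latent variable models. *Journal of Machine Learning Research*, 7:191–246, 2006.

[5] X. Dong et al. A versatile causal discovery framework to allow causally-related hidden variables. *ICLR*, 2024.

[6] I. Ng, X. Dong, H. Dai, B. Huang, P. Spirtes, and K. Zhang. Score-based causal discovery of latent variable causal models. *ICML*, 2024.

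[7] A. Asiaee, S. Pal, J. O'Quinn, and J. P. Long. Identifying and estimating sparsest representations of linear Gaussian causal models with hidden confounding. arXiv:2611.39959, 2026.

[8] D. Xu, A. Hyvärinen, and S. Magliacane. Causal discovery for linear models with latent confounding via multi-domain identifiable representation learning. arXiv:2610.28134, 2026.

[9] X. Dong et al. On the parameter identifiability of partially observed linear causal models. *NeurIPS*, 2024.

[10] N. Sturma and M. Drton. Trek-based parameter identification for linear causal models with arbitrarily structured latent variables. arXiv:2507.18170, 2025.

[11] J. Dörfler, B. van der Zander, M. Bläser, and M. Liśkiewicz. On the complexity of identification in linear structural causal models. arXiv:2407.12528, 2024.

[12] D. M. Chickering, D. Heckerman, and C. Meek. Large-sample learning of Bayesian networks is NP-hard. *Journal of Machine Learning Research*, 5:1287–1330, 2004.

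[13] D. Donoho and V. Stodden. When does non-negative matrix factorization give a correct decomposition into parts? *NIPS*, 2003.

[14] A. J. Hoffman and S. T. McCormick. A fast algorithm that makes matrices optimally sparse. In *Progress in Combinatorial Optimization*. Academic Press, 1984.

[15] N. E. Mnëv. The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. In *Lecture Notes in Mathematics* 1346. Springer, 1988.

[16] M. Schaefer and D. Štefankovič. Beyond the existential theory of the reals. arXiv:2210.00571.

[17] P. Koiran. The real dimension problem is $\mathrm{NP}_{\mathbb R}$-complete. *Journal of Complexity*, 15(2):227–238, 1999.
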